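\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\val}{\operatorname{val}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{DEF}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Breaking Otter's Threshold in Supercritical Stochastic Block Models: A Short Proof via Trees with a Spine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let two graphs be subsampled with probability $s$ from one stochastic block model with two symmetric communities, constant average degree $\lambda$ and divergence parameter $\epsilon$, and let one of them be randomly relabeled. Chen, Ding, Gong and Li showed that when $\epsilon^2\lambda s>1$, such a pair can be distinguished from an independent pair in polynomial time even for $s$ slightly below $\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. We give a short, self-contained proof of their theorem, with an explicit improvement over $\sqrt\alpha$.

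As in their work, the statistic counts trees with long paths attached. Our trees are sequences of bounded rooted trees placed along a spine, and the paths are attached to the spine only. Two such graphs can overlap at leading order only by sharing their spines, so the covariance estimate becomes a product of geometric series. The only fact about trees needed for the theorem is that the generating function of rooted trees equals $1$ at $\alpha$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Correlation detection is the testing version of graph matching: given two graphs, one must decide whether their edges are correlated under some unknown bijection between the vertex sets. For sparse correlated Erd\H{o}s--R\'enyi graphs \cite{PG11}, Mao, Wu, Xu and Yu \cite{MWXY24} solved this problem in polynomial time when the correlation is larger than $\sqrt\alpha$. Here $\alpha\approx0.338$ is Otter's constant, the reciprocal of the exponential growth rate of the number of unlabeled trees \cite{Ott48}. Low-degree lower bounds \cite{DDL23} suggest that no efficient test does better. One may then ask whether the threshold moves when the graphs have a hidden community structure.

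\begin{DEF}[Stochastic block model]
Let $\lambda>0$ and $\epsilon\in(0,1)$. Draw $\sigma$ uniformly from $\{-1,1\}^n$. Given $\sigma$, join each pair of distinct vertices $i,j\in[n]$ independently with probability $\lambda(1+\epsilon\sigma_i\sigma_j)/n$. The resulting graph has law $\mathcal S(n,\frac\lambda n,\epsilon)$.
\end{DEF}

\begin{DEF}[Correlated stochastic block model]
Let $s\in(0,1)$ and $G\sim\mathcal S(n,\frac\lambda n,\epsilon)$. Form $A$ by retaining each edge of $G$ independently with probability $s$. Form $B$ from $G$ in the same way with fresh randomness, and relabel it by an independent uniform permutation $\pi_*$. We write $\Pb=\Pb_n$ for the law of $(A,B)$, and $\Qb=\Qb_n$ for the law of two independent samples of $\mathcal S(n,\frac{\lambda s}n,\epsilon)$.
\end{DEF}

The laws $\Pb$ and $\Qb$ have the same marginals. Chen, Ding, Gong and Li \cite[Theorem~1.3]{CDGL25} showed that in the supercritical regime $\epsilon^2\lambda s>1$ they can be distinguished efficiently below $\sqrt\alpha$. The purpose of this paper is to give a short proof of that result, in the following form.

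\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ and $\Delta>0$ there are positive constants $\delta=\delta(\epsilon,\Delta)$ and $C=C(\Delta)$ with the following property. Fix $\lambda>0$ and $s\in(0,1)$ such that
\[
\epsilon^2\lambda s\ge1+\Delta\qquad\text{and}\qquad s>\sqrt\alpha-\delta,
\]
and let $m=m_n\le\log\log n$ be any sequence of integers tending to infinity. Then there are a polynomial $f=f(A,B)$ of degree $\Theta(m\log n)=\omega(\log n)$ and an explicit threshold $\tau=\tau_n$ such that
\begin{equation}\label{eq:test}
\Qb(f\ge\tau)+\Pb(f<\tau)\longrightarrow0 .
\end{equation}
Moreover, a randomized algorithm computes in time $O(n^C)$ a statistic $\widetilde f$ such that $\widetilde f-f\to0$ in probability under both $\Pb$ and $\Qb$, and \eqref{eq:test} also holds for $\widetilde f$.
\end{thm}

\begin{remark}\label{rmk:explicit}
One can take $C=8+7/\log(1+\Delta)$ and $\delta=c\,(1-\epsilon)^4\min\{\Delta,1\}^4$, where $c>0$ is an absolute constant. See Section~\ref{sec:algo} and Appendix~\ref{app:delta}.
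\end{remark}

\subsection{Other related works}

\textbf{Community recovery.} The condition $\epsilon^2\lambda s>1$ is the Kesten--Stigum condition for each of $A$ and $B$. It characterizes when the labels can be estimated better than by chance from one graph \cite{MNS15,Mas14,MNS18}. In this regime, counts of paths of logarithmic length between two vertices are correlated with the product of their labels. Hopkins and Steurer \cite{HS17} analyzed centered counts of self-avoiding paths and evaluated them by color coding \cite{AYZ95}. We use these counts, but we do not use any recovery theorem.

\textbf{Correlated stochastic block models.} When $\epsilon^2\lambda s<1$, there is low-degree evidence that $\sqrt\alpha$ remains the computational threshold \cite{CDGL24}. The first version of \cite{CDGL25} went below $\sqrt\alpha$ for large $\lambda$, and the revised version covers the whole supercritical regime. The latter is the closest earlier work, and we know of no other proof of its theorem.

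\textbf{Tree counts.} Our statistic is a weighted sum of products of centered subgraph counts, a form taken from \cite{MWXY24}. Large trees assembled from small rooted pieces appear in the chandeliers of \cite{MWXY23} and in the wide trees of \cite{NSX26}, where the root is also recognized by its degree. The description of a tree with two distinguished vertices as a sequence of rooted trees is classical; see Joyal \cite{Joy81}.

\subsection{Key challenges and algorithmic innovations}

The idea of decorating trees with paths is due to \cite{CDGL25}. A long path joining two vertices $u,v$ of a tree acts as an estimate of $\sigma_u\sigma_v$, and the choice of $u,v$ makes decorated trees exponentially more numerous than trees. The difficulty is that different decorated trees have correlated counts, because the beginning of a path in one can play the role of a branch in the other. As observed in \cite{CDGL25}, such overlaps are damped by the decay of label correlations along the tree. To exploit this, that paper imposes seven structural conditions on its trees, shows by a long enumeration that enough trees satisfy them, and recenters each path. To obtain an algorithm, it passes to non-backtracking paths, which requires a further analysis of tangles.

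Three changes allow us to dispense with these steps.
\begin{enumerate}
\item \emph{A recognizable spine.} We place arbitrary rooted trees of bounded size along a path whose two ends have exceptional degrees, and we attach the long paths to this spine. The family is then a Cartesian power, so its enumeration is immediate. The leading overlaps are indexed by two integers for each attachment point (Lemma~\ref{lem:rows}).
\item \emph{One bound for all other overlaps.} After one edge is removed from each long path, every negligible overlap of two or four graphs is covered by the same count of cycles (Lemma~\ref{lem:negligible}).
\item \emph{Approximation by positivity.} Every term in our moment expansions is nonnegative. A small relative change in the coefficients of a count therefore has a small effect in $L^2$. This lets us color-code each long path separately, with no further moment computation (Section~\ref{sec:algo}).
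\end{enumerate}
No lemma of \cite{CDGL25} is used. Apart from the inequalities of Chebyshev and Chernoff, the only outside result we need is Lemma~\ref{lem:otter}.

\subsection{Discussions and perspectives}

\underline{The sharp threshold.} Our trees use the labels at only a small fraction of their vertices, so we do not expect the value of $\delta$ in Remark~\ref{rmk:explicit} to be optimal. The proof does not locate the computational threshold.

\underline{Partial recovery.} We also do not address the recovery of $\pi_*$ below $\sqrt\alpha$, a question raised in \cite{CDGL25}. A version of the spine construction rooted at one end may be useful there.

\subsection{Notation and paper organization}

The parameters $\epsilon,\Delta,\lambda,s$ are fixed and $n$ is sufficiently large. Asymptotic notation may depend on these parameters, but is uniform over all graphs, maps and patterns that we sum over. Logarithms are natural, and running time counts arithmetic operations.

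A set of edges is \emph{even} if every vertex is incident to an even number of them. The \emph{cycle rank} $\rho(U)$ of a graph $U$ is $|E(U)|-|V(U)|$ plus the number of components. It vanishes exactly for forests, and $U$ has $2^{\rho(U)}$ even edge sets. For a rooted tree $\mathbf t$, we write $|\mathbf t|$ for its number of vertices.

Section~\ref{sec:main} defines the statistic and reduces Theorem~\ref{thm:main} to three propositions. These concern the first moment, the second moment and the algorithm, and are proved in Sections~\ref{sec:first}, \ref{sec:second} and~\ref{sec:algo}. The appendices contain three short computations.

\section{Main results and discussions}\label{sec:main}

\subsection{On the assumptions of parameters}\label{sec:param}

Let $r_j$ be the number of unlabeled rooted trees with $j$ vertices, and put
\[
R(x)=\sum_{j\ge1}r_jx^j,\qquad R_D(x)=\sum_{j=1}^Dr_jx^j .
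\]

\begin{lemma}[Otter \cite{Ott48}; see also {\cite[Section~VII.5]{FS09}}]\label{lem:otter}
The series $R$ has radius of convergence $\alpha$, and $R(\alpha)=1$. Moreover, $r_j=O(\alpha^{-j}j^{-3/2})$.
\end{lemma}

The last assertion is needed only for Remark~\ref{rmk:explicit}. Put $d=\lambda s$ and $\mu=\epsilon\sqrt d$, so that $\mu\ge\sqrt{1+\Delta}$ and $d>1$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{1+\epsilon}{1-\epsilon}\cdot\frac1{1-(1+\Delta)^{-1/2}},
\qquad\text{so that}\qquad
\sum_{z\in\mathbb Z}\sum_{j\ge0}\epsilon^{|z|}\mu^{-j}\le\Lambda .
\end{equation}
Fix an integer $k>\Lambda^2/\alpha$. By Lemma~\ref{lem:otter}, $kxR_D(x)^{k-1}\to k\alpha$ as $D\to\infty$ and $x\uparrow\alpha$. We can therefore fix an integer $D\ge2$ and a number $s_0\in(0,\sqrt\alpha)$ such that
\begin{equation}\label{eq:theta}
\theta:=k\,s_0^2\,R_D(s_0^2)^{k-1}>\Lambda^2 .
\end{equation}
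We set $\delta=\sqrt\alpha-s_0$, so that $s>s_0$. The constants $\Lambda,k,D,s_0$ depend only on $\epsilon$ and $\Delta$. Finally, let $m$ be as in Theorem~\ref{thm:main}, and let
\begin{equation}\label{eq:ell}
\ell=\Big\lceil\frac{4\log n}{\log(1+\Delta)}\Big\rceil,\qquad\text{so that}\qquad\mu^\ell\ge n^2 .
\end{equation}

\subsection{Construction of decorated trees}

\begin{DEF}\label{def:H}
A \emph{segment} is a tuple $(z;\mathbf t_1,\dots,\mathbf t_k)$, where $z\in[k]$, each $\mathbf t_i$ is an unlabeled rooted tree with at most $D$ vertices, and $\mathbf t_z$ is a single vertex. Let $\mathcal H$ be the set of all sequences of $2m$ segments. We regard $H\in\mathcal H$ as the following graph, called a \emph{decorated tree} (see Figure~\ref{fig:H}).
\begin{enumerate}
\item Start from a path with vertices $0,1,\dots,2mk+1$, the \emph{spine}. Attach $D+1$ leaves to its first vertex and $D+2$ leaves to its last vertex.
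\item If the $r$-th segment is $(z_r;\mathbf t_1,\dots,\mathbf t_k)$, attach each $\mathbf t_i$ by identifying its root with the spine vertex $(r-1)k+i$. The vertex $(r-1)k+z_r$ is the \emph{$r$-th mark}. The tree built so far is the \emph{core} $T(H)$.
\item For each $q\in[m]$, join the $(2q-1)$-th mark to the $2q$-th mark by a path with $\ell$ edges and new interior vertices. These $m$ paths are the \emph{handles}.
\end{enumerate}
Let $\aut(H)$ be the number of automorphisms of $T(H)$ that fix every spine vertex.
\end{DEF}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\draw[very thick] (0,0)--(7,0);
\foreach \x in {0,1,3,5,6,7} {\fill (\x,0) circle (2pt);}
\foreach \y in {-0.6,-0.2,0.2,0.6} {\draw (0,0)--(-0.7,\y); \fill (-0.7,\y) circle (1.5pt);}
\foreach \y in {-0.7,-0.35,0,0.35,0.7} {\draw (7,0)--(7.7,\y); \fill (7.7,\y) circle (1.5pt);}
\draw (0.75,0.55)--(1,0)--(1.25,0.55);
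\draw (3,0)--(3,1.1);
\draw (5,0)--(5,0.55);
\foreach \x/\y in {0.75/0.55,1.25/0.55,3/0.55,3/1.1,5/0.55} {\fill (\x,\y) circle (1.5pt);}
\draw[thick,dashed] (2,0) .. controls (1.6,-1.3) and (4.4,-1.3) .. (4,0);
\foreach \x in {2,4} {\draw[thick,fill=white] (\x,0) circle (3pt);}
\node at (3,-1.3) {\small handle with $\ell$ edges};
\end{tikzpicture}
\caption{A decorated tree with $k=D=3$, $m=1$, $z_1=2$ and $z_2=1$. The spine is thick and the marks are white.}
\label{fig:H}
\end{figure}

The leaves of $H$ are those of its core. The two ends of the spine have degrees $D+2$ and $D+3$, while all other vertices of $H$ have degree at most $D+1$. The core has $O(m)$ vertices, and $|\mathcal H|=e^{O(m)}=n^{o(1)}$.

Give $H$ the weight $w_H=s_0^{|E(T(H))|}$. The number of edges of the core is $2D+4$ plus the sum of $|\mathbf t_i|$ over all trees in all segments. The sum of $s_0^{2(|\mathbf t_1|+\dots+|\mathbf t_k|)}$ over all possible segments is $\theta$. Hence, by \eqref{eq:theta},
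\begin{equation}\label{eq:Z}
Z:=\sum_{H\in\mathcal H}w_H^2=s_0^{4D+8}\,\theta^{2m},\qquad\text{and}\qquad Z/\Lambda^{4m}\longrightarrow\infty .
\end{equation}

\begin{DEF}\label{def:adm}
Let $V^+(H)$ consist of the vertices of the core and their neighbors in $H$. A map $\varphi:V(H)\to[n]$ is \emph{admissible} if it is injective on $V^+(H)$ and on each handle, endpoints included.
\end{DEF}

The image of a handle is allowed to meet the image of the core or of another handle. However, an admissible map is \emph{locally injective}: it is injective on the set formed by any one vertex and its neighbors.

Let $X$ and $Y$ be the matrices with zero diagonal and off-diagonal entries
\[
X_{ij}=\frac{A_{ij}-d/n}{\sqrt d},\qquad Y_{ij}=\frac{B_{ij}-d/n}{\sqrt d}.
\]
For $M\in\{X,Y\}$ and $\varphi:V(H)\to[n]$, write $M^\varphi=\prod_{uv\in E(H)}M_{\varphi(u)\varphi(v)}$. Our statistic is
\begin{equation}\label{eq:f}
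f=\sum_{H\in\mathcal H}w_H\,W_H(X)\,W_H(Y),
\qquad\text{where}\qquad
W_H(M)=\frac{n^{m-1/2}\mu^{-m\ell}}{\sqrt{\aut(H)}}\sum_{\varphi\text{ admissible}}M^\varphi .
\end{equation}
It is a polynomial in the entries of $A$ and $B$, of degree $2m\ell+O(m)=\Theta(m\log n)$.

\begin{thm}\label{thm:moments}
We have $\E_\Pb[f]\ge(1-o(1))Z$, $\E_\Qb[f^2]=o(Z^2)$ and $\operatorname{Var}_\Pb[f]=o(Z^2)$.
\end{thm}

This is the combination of Propositions~\ref{prop:first} and~\ref{prop:second} below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:moments} and Chebyshev's inequality, $\Qb(f\ge Z/3)$ and $\Pb(f\le2Z/3)$ tend to $0$. Proposition~\ref{prop:algo} provides a statistic $\widetilde f$, computable in time $O(n^C)$, with $\widetilde f-f\to0$ in probability under both laws. Since $Z\to\infty$, both $f$ and $\widetilde f$ satisfy \eqref{eq:test} with $\tau=Z/2$.
\end{proof}

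\subsection{Discussions}

Condition \eqref{eq:theta} compares the gain and the loss per segment. At $s_0=\sqrt\alpha$, an unmarked spine vertex contributes a factor close to $R(\alpha)=1$ to $Z$. A segment can thus be made long at almost no cost, and the position of its mark gains a factor $k$. The loss $\Lambda^2$ comes from correlations between counts, and it does not grow with $k$. Indeed, we will see that two marks at distance $z$ along the spine give a factor $\epsilon^z$ in a covariance, and that a handle which follows the other graph for $j$ steps gives a factor $\mu^{-j}$. The Kesten--Stigum condition $\mu>1$ makes the sum over $j$ finite, and it also makes \eqref{eq:ell} possible.

\section{Estimation of first moment}\label{sec:first}

\begin{proposition}\label{prop:first}
We have $\E_\Pb[f]\ge(1-o(1))Z$.
\end{proposition}

We derive this from an expansion of joint moments that will also serve in Section~\ref{sec:second}. Each $W_H$ is invariant under relabeling of $[n]$. In Sections~\ref{sec:first} and~\ref{sec:second} we may therefore take $\pi_*$ to be the identity in the correlated model, and we write $\E$ for the corresponding expectation. Given $\sigma$, the pairs $(X_{ij},Y_{ij})$ with $i<j$ are then independent. Their moments are computed in Appendix~\ref{app:edge}, with the following result.

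\begin{lemma}\label{lem:edge}
For $i\ne j$ and integers $a,b\ge0$ with $a+b\ge1$, we have
\[
\E[X_{ij}^aY_{ij}^b\mid\sigma]=\frac{u_{a,b}+v_{a,b}\,\sigma_i\sigma_j}{n}.
\]
If $a+b=1$, then $u_{a,b}=0$ and $v_{a,b}=\mu$. If $a+b\ge2$, then $u_{a,b}$ and $v_{a,b}/\epsilon$ both equal $(1+O(\frac{a+b}n))c_{a,b}$, where $c_{a,b}=d^{1-(a+b)/2}s^{\mathbf 1\{ab>0\}}\in(0,1]$.
\end{lemma}

Fix $p\in\{2,4\}$, graphs $H_1,\dots,H_p\in\mathcal H$ and matrices $M_1,\dots,M_p\in\{X,Y\}$.

\begin{DEF}
The \emph{pattern} $\Pi$ of a tuple $(\varphi_1,\dots,\varphi_p)$ of admissible maps is the partition of the disjoint union $V(H_1)\sqcup\dots\sqcup V(H_p)$ into classes of vertices with the same image. Its \emph{union graph} $U$ is the simple graph whose vertices are the classes and whose edges are the images of the edges of the $H_i$. An edge of $U$ is \emph{single} if it is the image of exactly one edge of $H_1\sqcup\dots\sqcup H_p$. We write $E_1$ for the set of single edges. The \emph{value} of $\Pi$ is
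\[
\val(\Pi)=\big(n^{m-1/2}\mu^{-m\ell}\big)^p\sum_{(\varphi_i)\text{ with pattern }\Pi}\E\Big[\prod_{i=1}^pM_i^{\varphi_i}\Big].
\]
\end{DEF}

With this notation,
\begin{equation}\label{eq:expand}
\E\Big[\prod_{i=1}^pW_{H_i}(M_i)\Big]=\Big(\prod_{i=1}^p\aut(H_i)\Big)^{-1/2}\sum_\Pi\val(\Pi).
\end{equation}
The next lemma is an instance of the classical high-temperature expansion of the Ising model.

\begin{lemma}\label{lem:value}
Every expectation $\E[\prod_iM_i^{\varphi_i}]$ above is nonnegative. Moreover,
\begin{equation}\label{eq:value}
\val(\Pi)=(1+o(1))\,c(\Pi)\;n^{|V(U)|-|E(U)|+pm-p/2}\;\mu^{|E_1|-pm\ell}\sum_{\substack{E_1\subset F\subset E(U)\\F\text{ even}}}\epsilon^{|F\setminus E_1|}.
\end{equation}
Here $c(\Pi)\in(0,1]$ is the product of $c_{a,b}$ over the edges of $U$ that are not single, where $a$ and $b$ are the numbers of factors $X$ and $Y$ on the edge.
\end{lemma}

\begin{proof}
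Condition on $\sigma$ and apply Lemma~\ref{lem:edge} to each edge $e$ of $U$, writing $u_e,v_e\ge0$ for its two coefficients. The mean of $\prod_{ij\in F}\sigma_i\sigma_j$ is $1$ if $F$ is even and $0$ otherwise. Thus
\[
\E\Big[\prod_iM_i^{\varphi_i}\Big]=n^{-|E(U)|}\sum_{F\text{ even}}\ \prod_{e\in F}v_e\prod_{e\notin F}u_e\ \ge0 .
\]
Only sets $F\supset E_1$ contribute, since $u_e=0$ on $E_1$. The relative errors in Lemma~\ref{lem:edge} multiply to $1+O(m\ell/n)$. Finally, $|V(U)|=O(m\ell)$, so there are $(1+o(1))n^{|V(U)|}$ tuples with pattern $\Pi$.
\end{proof}

One consequence will be used twice:
\begin{equation}\label{eq:leaf}
\val(\Pi)=0\quad\text{if a leaf of some $H_i$ is alone in its class.}
\end{equation}
Indeed, that class has degree one in $U$ and its edge is single, so no even set contains $E_1$.

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Take $p=2$, $H_1=H_2=H$ and $(M_1,M_2)=(X,Y)$. There are $\aut(H)$ patterns that identify the two cores by an automorphism fixing every spine vertex, and identify nothing else. In each of them $U$ is one core with $2m$ handles. Hence $|V(U)|-|E(U)|=1-2m$, the set $E_1$ is even and has $2m\ell$ edges, and $c(\Pi)=s^{|E(T(H))|}\ge w_H$. By \eqref{eq:value}, each of these patterns has value at least $(1-o(1))w_H$. All other values are nonnegative, so \eqref{eq:expand} gives $\E[W_H(X)W_H(Y)]\ge(1-o(1))w_H$. Multiply by $w_H$ and sum over $H$.
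\end{proof}

\section{Estimation of second moment}\label{sec:second}

\begin{proposition}\label{prop:second}
The statistic $f$ satisfies
\begin{enumerate}
\item[(1)] $\E_\Qb[f^2]=o(Z^2)$;
\item[(2)] $\operatorname{Var}_\Pb[f]=o(Z^2)$.
\end{enumerate}
\end{proposition}

Both items rest on two lemmas. The first discards most patterns, and the second sums the remaining ones.

Fix a pattern. Whenever the image of a handle contains a single edge, \emph{cut} the handle by deleting its first such edge, both from $H_i$ and from $U$. No vertices are deleted. Call the resulting graphs $\widehat H_i$ and $\widehat U$. Since the deleted edges are single, they are distinct, and $\widehat U$ is the union of the images of the $\widehat H_i$. Each $\widehat H_i$ is connected, so its image lies in one component of $\widehat U$, and the components of $\widehat U$ have the same vertex sets as those of $U$. We note that
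\begin{equation}\label{eq:inj}
\text{if the component of $\widehat U$ containing the image of $\widehat H_i$ is a tree, then $\varphi_i$ is injective.}
\end{equation}
To see this, join two distinct vertices by a path in $\widehat H_i$. By local injectivity its image is a non-backtracking walk, and in a tree such a walk has distinct endpoints.

\begin{DEF}
A pattern is \emph{principal} if every handle is cut, $\widehat U$ is a forest, and every component of $\widehat U$ contains the images of exactly two of $\widehat H_1,\dots,\widehat H_p$.
\end{DEF}

\begin{lemma}\label{lem:negligible}
For $p\in\{2,4\}$, the patterns that are not principal have total value at most $n^{-1+o(1)}$.
\end{lemma}

\begin{proof}
Let $K=O(m)$ be the total number of vertices of the $p$ cores, and let $N=O(m\log n)$ be the total number of vertices of $H_1,\dots,H_p$. Consider a non-principal pattern $\Pi$ with positive value. For a component $J$ of $\widehat U$, let $p_J\ge1$ be the number of graphs $\widehat H_i$ mapped into $J$, and let $h_J$ be the number of their handles that are not cut. Put $h=\sum_Jh_J$ and
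\[
g=\sum_J\Big(\rho(J)+h_J+\frac{p_J}2-1\Big).
\]
The case $p_J=1$, $\rho(J)=0$ is excluded by \eqref{eq:inj} and \eqref{eq:leaf}. Hence every summand is nonnegative, and it vanishes only if $p_J=2$ and $\rho(J)=h_J=0$. Since $\Pi$ is not principal, $g>0$. Since $p$ is even, $g$ is an integer.

Exactly $pm-h$ edges were deleted from $U$. Therefore
\[
|V(U)|-|E(U)|+pm-\frac p2=\sum_J\big(1-\rho(J)\big)+h-\frac p2=2h-g .
\]
There are at most four components, so $g\ge\sum_J\rho(J)-2$ and
\[
\rho(U)=\sum_J\rho(J)+pm-h\le g+2+4m\le7mg .
\]
A handle that is not cut contributes no single edge, so $|E_1|\le K+(pm-h)\ell$. By \eqref{eq:ell}, this gives $\mu^{|E_1|-pm\ell}\le\mu^Kn^{-2h}$. The sum in \eqref{eq:value} is at most $2^{\rho(U)}$, and we obtain
\[
\val(\Pi)\le2\mu^K\,2^{7mg}\,n^{-g}.
\]
By Lemma~\ref{lem:count} with $\rho=7mg$, the patterns under consideration with a given $g\ge1$ have total value at most
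\[
K^KN^{21mg+12}\,2^{28m^2g}\cdot2\mu^K\,2^{7mg}\,n^{-g}\le\Big(e^{O((\log\log n)^2)}\,n^{-1}\Big)^g,
\]
where we used $m\le\log\log n$. Summing over $g\ge1$ proves the lemma.
\end{proof}

For $H,H'\in\mathcal H$, define
\[
\Sigma_{H,H'}=\E[W_H(X)W_{H'}(X)],\qquad\Gamma_{H,H'}=\E[W_H(X)W_{H'}(Y)].
\]
Both matrices have nonnegative entries by Lemma~\ref{lem:value}. Both are symmetric; for $\Gamma$ this holds because $(X,Y)$ and $(Y,X)$ have the same law.

\begin{lemma}\label{lem:rows}
Every row of $\Sigma$ and every row of $\Gamma$ has sum at most $2\Lambda^{2m}$.
\end{lemma}

\begin{proof}
The argument is the same for both matrices. Fix $H$, with core $T$ and mark positions $(z_r)$. Let $H'$ have core $T'$ and mark positions $(z'_r)$, and let $\Pi$ be a principal pattern for $(H,H')$ with positive value. By \eqref{eq:inj} we may view $H$ and $H'$ as subgraphs of $U$. Then $\widehat H$ and $\widehat H'$ are subtrees of the tree $\widehat U$. Each consists of its core and, at every mark, a pendant path (possibly with no edges), which we call an \emph{arm}. The intersection $I=\widehat H\cap\widehat H'$ is a tree, and its edges are exactly the edges of $U$ that are not single.

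\emph{Step 1: the spines coincide.} By \eqref{eq:leaf}, every leaf of $T$ belongs to $I$. Every edge of $T$ lies on a path between two leaves, and paths in $\widehat U$ are unique, so $T\subset I$. Likewise $T'\subset I$. In particular $T\subset H'$. The last spine vertex of $T$ has degree $D+3$ in $T$, so it must be the last spine vertex of $H'$. The first has degree $D+2$ in $T$, so it must be the first spine vertex of $H'$. By uniqueness of paths, the two spines agree vertex by vertex.

\emph{Step 2: counting the pairs $(H',\Pi)$.} Deleting the spine edges splits $I$ into rooted \emph{branches}, one for each spine vertex. Since $T\subset I\subset\widehat H$, the tree $I$ consists of $T$ and the first $j_r\ge0$ edges of the $r$-th arm of $\widehat H$, for $r\in[2m]$. In the same way, $I$ consists of $T'$ and the first $j'_r\ge0$ edges of the $r$-th arm of $\widehat H'$. A core has nothing attached to the spine at its marks. Hence the branch of $I$ at the $r$-th mark of $H$ is a path with $j_r$ edges, rooted at one end; let $x_r$ be its other end. Define $x'_r$ similarly for $H'$.

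The numbers $(j_r)$ determine $I$ as a subgraph of $H$. The core $T'$ is obtained from $I$ by reducing the branches at the marks of $H'$ to their roots. Thus $(j_r,z'_r)_{r\le2m}$ determines $H'$ and $(j'_r)$, and so it also determines $I$ as a subgraph of $H'$. The pattern is then specified by an isomorphism between these two copies of $I$ that respects the numbering of the spine. A path rooted at one end has no nontrivial automorphism. It follows that the number of automorphisms of $I$ fixing every spine vertex equals both $\aut(H)$ and $\aut(H')$. So each sequence $(j_r,z'_r)_{r\le2m}$ corresponds to at most $\aut(H)=\sqrt{\aut(H)\aut(H')}$ pairs $(H',\Pi)$.

\emph{Step 3: the value.} The set $E_1$ consists of the parts of the handles outside $I$. These are edge-disjoint paths from $x_{2q-1}$ to $x_{2q}$ and from $x'_{2q-1}$ to $x'_{2q}$, for $q\in[m]$. In particular $|E_1|=2m\ell-\sum_r(j_r+j'_r)$. Let $P_r$ be the edge set of the path in $I$ from $x_r$ to $x'_r$. It contains $|z_r-z'_r|$ spine edges, and all its vertices lie in branches at the $k$ spine vertices of the $r$-th segment. So the sets $P_r$ are disjoint, and $E_1\cup P_1\cup\dots\cup P_{2m}$ is even. This is the only even set containing $E_1$, because the symmetric difference of two such sets is an even subset of the tree $I$. Since $|V(U)|-|E(U)|=1-2m$, formula \eqref{eq:value} gives
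\[
\val(\Pi)\le(1+o(1))\prod_{r=1}^{2m}\epsilon^{|z_r-z'_r|}\mu^{-j_r}.
\]

Now sum \eqref{eq:expand} over $H'$. The count in Step~2 cancels the normalization, so by \eqref{eq:Lambda} the principal patterns contribute at most
\[
(1+o(1))\prod_{r=1}^{2m}\Big(\sum_{z'\in[k]}\sum_{j\ge0}\epsilon^{|z_r-z'|}\mu^{-j}\Big)\le(1+o(1))\Lambda^{2m}.
\]
By Lemma~\ref{lem:negligible}, the other patterns contribute at most $|\mathcal H|\,n^{-1+o(1)}=o(1)$.
\end{proof}

\subsection{Proof of Item (1)}

Under $\Qb$ the matrices $X$ and $Y$ are independent, and each has the same law as $X$ under $\Pb$. Using $w_Hw_{H'}\le(w_H^2+w_{H'}^2)/2$, the symmetry of $\Sigma$, Lemma~\ref{lem:rows} and \eqref{eq:Z}, we get
\begin{equation}\label{eq:null}
\E_\Qb[f^2]=\sum_{H,H'}w_Hw_{H'}\Sigma_{H,H'}^2\le\sum_Hw_H^2\Big(\sum_{H'}\Sigma_{H,H'}\Big)^2\le4\Lambda^{4m}Z=o(Z^2).
\end{equation}

\subsection{Proof of Item (2)}

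A principal pattern with $p=4$ is specified by a division of the four graphs into two pairs, together with a pattern for each pair. The two pairs have disjoint images in $[n]$, so their monomials are independent. Also, the number of tuples with the given pattern is at most the product of the corresponding numbers for the two pairs. The value is therefore at most the product of the two values. Summing over the three divisions, and using Lemma~\ref{lem:negligible} and the nonnegativity of all values, we find
\[
\E\big[W_H(X)W_H(Y)W_{H'}(X)W_{H'}(Y)\big]\le\Gamma_{H,H}\Gamma_{H',H'}+\Sigma_{H,H'}^2+\Gamma_{H,H'}^2+n^{-1+o(1)}.
\]
Multiply by $w_Hw_{H'}\le1$ and sum over $H,H'$. The first term gives $(\E_\Pb[f])^2$. The second and third are each bounded as in \eqref{eq:null}. Hence
\[
\operatorname{Var}_\Pb[f]\le8\Lambda^{4m}Z+|\mathcal H|^2n^{-1+o(1)}=o(Z^2),
\]
which completes the proof of Proposition~\ref{prop:second}.\qed

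\section{Approximating the statistic}\label{sec:algo}

\begin{proposition}\label{prop:algo}
Let $C=8+7/\log(1+\Delta)$. A randomized algorithm computes in time $O(n^C)$ a statistic $\widetilde f$ such that $\widetilde f-f\to0$ in probability under both $\Pb$ and $\Qb$.
\end{proposition}

We use color coding \cite{AYZ95}, with enough colorings to form a balanced family in the sense of Alon and Gutner \cite{AG10}. Admissibility is a conjunction of $m+1$ injectivity conditions, each on at most $\ell+1$ vertices. We approximate each condition separately, so that only $O(\log n)$ colors are needed.

\begin{proof}
\emph{Definition of $\widetilde f$.} Let $t=\lceil n^3e^{\ell+1}\rceil$. For each $q\in[\ell+1]$, draw $t$ independent uniform colorings $\xi_1,\dots,\xi_t:[n]\to[q]$, independently of $(A,B)$, and set
\[
\chi(y_1,\dots,y_q)=\frac{q^q}{q!\,t}\,\#\big\{i\in[t]:\xi_i(y_1),\dots,\xi_i(y_q)\text{ are distinct}\big\}.
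\]
Define $\widetilde W_H$ and $\widetilde f$ as in \eqref{eq:f}, with the sum over admissible maps replaced by
\begin{equation}\label{eq:weighted}
\sum_{\varphi:V(H)\to[n]}\kappa(\varphi)M^\varphi,\qquad\text{where}\qquad\kappa(\varphi)=\chi\big(\varphi|_{V^+(H)}\big)\prod_{\text{handles }L}\chi\big(\varphi|_{V(L)}\big).
\end{equation}
Since $\chi$ vanishes on tuples with a repeated entry, $\kappa(\varphi)=0$ unless $\varphi$ is admissible.

\emph{Accuracy.} For distinct $y_1,\dots,y_q$, the count defining $\chi$ is binomial with mean $t\,q!/q^q\ge te^{-q}\ge n^3$. By Chernoff's inequality, $|\chi(y_1,\dots,y_q)-1|\le1/n$ except with probability $2e^{-n/3}$. There are $e^{O(\log^2n)}$ tuples, so with probability $1-o(1)$ this holds for all of them. Fix colorings with this property. Then $|\kappa(\varphi)-1|\le\eta$ for every admissible $\varphi$, where $\eta=O(m/n)$.

By Lemma~\ref{lem:value}, $\E[X^\varphi X^{\varphi'}]\ge0$ for all admissible $\varphi,\varphi'$. Expanding the square therefore gives
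\[
\E\big[(\widetilde W_H(X)-W_H(X))^2\big]\le\eta^2\,\E\big[W_H(X)^2\big]=\eta^2\,\Sigma_{H,H}.
\]
This bound involves only the law of one graph, so it holds for both $X$ and $Y$, under both $\Pb$ and $\Qb$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:rows}, the mean of $|\widetilde f-f|$ under either law is at most
\[
\sum_Hw_H\,\eta(2+\eta)\,\Sigma_{H,H}\le2\eta(2+\eta)\,|\mathcal H|\,\Lambda^{2m}\le n^{-1+o(1)}.
\]

\emph{Running time.} The colors $\xi(y_1),\dots,\xi(y_q)$ are distinct exactly when they cover $[q]$. By inclusion--exclusion, the indicator of this event is
\[
\sum_{S\subset[q]}(-1)^{q-|S|}\prod_{j=1}^q\mathbf 1\{\xi(y_j)\in S\}.
\]
Thus $\chi$ is an explicit linear combination of at most $t2^{\ell+1}$ functions of the form $\prod_j\mathbf 1\{y_j\in V\}$, with $V\subset[n]$.

First we compute the table
\[
\Psi(y_0,y_1,y_{\ell-1},y_\ell)=\sum_{y_2,\dots,y_{\ell-2}\in[n]}\chi(y_0,\dots,y_\ell)\prod_{j=1}^\ell M_{y_{j-1}y_j}.
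\]
Let $M_V$ be $M$ with the rows and columns outside $V$ set to zero. Up to its coefficient, the term belonging to $V$ is $(M_V)_{y_0y_1}(M_V^{\ell-2})_{y_1y_{\ell-1}}(M_V)_{y_{\ell-1}y_\ell}$. All entries of this term are found in time $O(\ell n^3+n^4)=O(n^4)$.

Next, expand the factor $\chi(\varphi|_{V^+(H)})$ in \eqref{eq:weighted} in the same way. For each set $V$ we must evaluate
\[
\sum_{\varphi:V^+(H)\to V}\ \prod_{xy\in E(T(H))}M_{\varphi(x)\varphi(y)}\prod_{\text{handles }(u,u',\dots,v',v)}\Psi\big(\varphi(u),\varphi(u'),\varphi(v'),\varphi(v)\big).
\]
Sum out the core vertices that are not on the spine, leaves first, at cost $O(n^2)$ each. Then sum along the spine from its first vertex to its last. The partial sum is a table indexed by the image of the current spine vertex. Between the two marks $u,v$ of a handle, it is also indexed by $\varphi(u)$ and $\varphi(u')$; these two variables and $\varphi(v')$ are summed out on reaching $v$. Different handles span disjoint intervals of the spine, so each of the $O(m)$ steps involves at most four variables and costs $O(n^4)$.

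In total we use $O(|\mathcal H|\,t2^{\ell}\,mn^4)=n^{7+o(1)}(2e)^\ell$ operations. By \eqref{eq:ell} and $4\log(2e)<7$, this is $O(n^C)$.
\end{proof}

\appendix

\section{Preliminary results on graphs}

The following count uses a standard ear decomposition; related counts appear in \cite[Appendix~A]{CDGL25}.

\begin{lemma}\label{lem:count}
Let $H_1,\dots,H_p\in\mathcal H$, with $p\le4$, have $N$ vertices in total, of which $K$ are in the cores. For every integer $\rho\ge0$, the number of patterns with $\rho(U)\le\rho$ is at most $K^KN^{3\rho+12}2^{4m\rho}$.
\end{lemma}

\begin{proof}
The restriction of the pattern to the cores can be chosen in at most $K^K$ ways. It determines the union of the images of the cores. This graph has at most four components, so it satisfies $|E|-|V|\ge-4$.

Add the images of the handles one at a time. Each is a path whose endpoints are already present. Splitting it at the vertices already present gives old edges and \emph{ears}, that is, paths with old endpoints, new edges and new interior vertices. Each ear increases $|E|-|V|$ by one, and the final value is at most $\rho-1$. So there are at most $\rho+3$ ears. If we number the vertices in order of appearance, an ear is specified by its endpoints and its length, in at most $N^3$ ways. Hence there are at most $N^{3\rho+12}$ choices for the sequence of ears, and this sequence determines $U$.

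It remains to choose the image in $U$ of each of the at most $4m$ handles. It is a path with known endpoints, so it is determined by its edge set. Two such edge sets have an even symmetric difference, so each handle has at most $2^\rho$ choices.
\end{proof}

\section{Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

The conditional moment depends only on $\sigma_i\sigma_j\in\{-1,1\}$, so it has the stated form. The case $a+b=1$ follows because $A_{ij}$ and $B_{ij}$ have conditional mean $d(1+\epsilon\sigma_i\sigma_j)/n$.

Let $a+b\ge2$, and put $\zeta=(A_{ij}-d/n)^a(B_{ij}-d/n)^b$. Consider those of $A_{ij},B_{ij}$ that have a positive exponent. With conditional probability $s^{\mathbf 1\{ab>0\}}d(1+\epsilon\sigma_i\sigma_j)/n$ they all equal $1$, and then $\zeta=(1-d/n)^{a+b}=1+O(\frac{a+b}n)$. If they all equal $0$, then $|\zeta|\le(d/n)^2$. The remaining event has conditional probability $O(1/n)$, and on it $|\zeta|\le d/n$. Dividing by $d^{(a+b)/2}$, we obtain
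\[
\E[X_{ij}^aY_{ij}^b\mid\sigma]=\frac{c_{a,b}}n\Big(1+\epsilon\sigma_i\sigma_j+O\big(\tfrac{a+b}n\big)\Big).
\]
The half-sum and the half-difference of the values at $\sigma_i\sigma_j=\pm1$ give the claims about $u_{a,b}$ and $v_{a,b}$.\qed

\subsection{The value of \texorpdfstring{$\delta$}{delta} in Remark~\ref{rmk:explicit}}\label{app:delta}

The proof uses $k,D,s_0$ only through \eqref{eq:theta} and $D\ge2$. By Lemma~\ref{lem:otter}, for $0<y<1$,
\[
1-R\big(\alpha(1-y)\big)=\sum_{j\ge1}r_j\alpha^j\big(1-(1-y)^j\big)=O\Big(\sum_{j\ge1}j^{-3/2}\min\{1,jy\}\Big)=O(\sqrt y),
\]
with absolute constants. Take $k=\lceil8\Lambda^2\rceil$ and $s_0^2=\alpha(1-c_0/k^2)$, where $c_0>0$ is a small absolute constant. Then $s_0^2>1/4$ and $R(s_0^2)>1-\frac1{2k}$. For large $D$ the second inequality also holds for $R_D$, so $\theta>\frac k4(1-\frac1{2k})^{k-1}\ge k/8\ge\Lambda^2$. Finally, $\sqrt\alpha-s_0\ge\sqrt\alpha\,c_0/(2k^2)$, and $\Lambda$ is at most an absolute constant times $((1-\epsilon)\min\{\Delta,1\})^{-1}$. This gives the stated value of $\delta$.\qed

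\begin{thebibliography}{MWXY24}
\small

\bibitem[AG10]{AG10}
Noga Alon and Shai Gutner.
\newblock Balanced families of perfect hash functions and their applications.
\newblock {\em ACM Transactions on Algorithms}, 6(3), 2010. arXiv:0805.4300.

\bibitem[AYZ95]{AYZ95}
Noga Alon, Raphael Yuster, and Uri Zwick.
\newblock Color-coding.
\newblock {\em Journal of the ACM}, 42(4):844--856, 1995.

\bibitem[CDGL24]{CDGL24}
Guanyi Chen, Jian Ding, Shuyang Gong, and Zhangsong Li.
\newblock A computational transition for detecting correlated stochastic block models by low-degree polynomials.
\newblock arXiv:2409.00966, 2024.

\bibitem[CDGL25]{CDGL25}
Guanyi Chen, Jian Ding, Shuyang Gong, and Zhangsong Li.
\newblock Detecting correlation efficiently in stochastic block models: breaking Otter's threshold in the entire supercritical regime.
\newblock arXiv:2503.06464, 2025.

\bibitem[DDL23]{DDL23}
Jian Ding, Hang Du, and Zhangsong Li.
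\newblock Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs.
\newblock arXiv preprint, 2023.

\bibitem[FS09]{FS09}
Philippe Flajolet and Robert Sedgewick.
\newblock {\em Analytic Combinatorics}.
\newblock Cambridge University Press, 2009.

\bibitem[HS17]{HS17}
Samuel B. Hopkins and David Steurer.
\newblock Efficient Bayesian estimation from few samples: community detection and related problems.
\newblock In {\em Proceedings of the 58th IEEE Symposium on Foundations of Computer Science (FOCS)}, pages 379--390, 2017.

\bibitem[Joy81]{Joy81}
Andr\'e Joyal.
\newblock Une th\'eorie combinatoire des s\'eries formelles.
\newblock {\em Advances in Mathematics}, 42(1):1--82, 1981.

\bibitem[MWXY23]{MWXY23}
Cheng Mao, Yihong Wu, Jiaming Xu, and Sophie H. Yu.
\newblock Random graph matching at Otter's threshold via counting chandeliers.
\newblock In {\em Proceedings of the 55th ACM Symposium on Theory of Computing (STOC)}, pages 1345--1356, 2023.

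\bibitem[MWXY24]{MWXY24}
Cheng Mao, Yihong Wu, Jiaming Xu, and Sophie H. Yu.
\newblock Testing network correlation efficiently via counting trees.
\newblock {\em Annals of Statistics}, 52(6):2483--2505, 2024.

\bibitem[Mas14]{Mas14}
Laurent Massouli\'e.
\newblock Community detection thresholds and the weak Ramanujan property.
\newblock In {\em Proceedings of the 46th ACM Symposium on Theory of Computing (STOC)}, pages 694--703, 2014.

\bibitem[MNS15]{MNS15}
Elchanan Mossel, Joe Neeman, and Allan Sly.
\newblock Reconstruction and estimation in the planted partition model.
\newblock {\em Probability Theory and Related Fields}, 162(3--4):431--461, 2015.

\bibitem[MNS18]{MNS18}
Elchanan Mossel, Joe Neeman, and Allan Sly.
\newblock A proof of the block model threshold conjecture.
\newblock {\em Combinatorica}, 38(3):665--708, 2018.

\bibitem[NSX26]{NSX26}
Xiaochun Niu, Tselil Schramm, and Jiaming Xu.
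\newblock High-dimensional Procrustes matching via tree counts.
\newblock arXiv:2607.08538, 2026.

\bibitem[Ott48]{Ott48}
Richard Otter.
\newblock The number of trees.
\newblock {\em Annals of Mathematics}, 49(3):583--599, 1948.

\bibitem[PG11]{PG11}
Pedram Pedarsani and Matthias Grossglauser.
\newblock On the privacy of anonymized networks.
\newblock In {\em Proceedings of the 17th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining}, pages 1235--1243, 2011.

\end{thebibliography}

\end{document}
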